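# The Chvátal rank of multi-index assignment problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines, up to a constant factor, how many rounds of Chvátal–Gomory cuts separate the $(k,s)$ assignment polytope from its linear relaxation. For all fixed $k\ge3$ and $1\le s\le k-1$, and all sufficiently large orders $n$, the answer is $\Theta(n^{k+s})$, although there are only $n^k$ variables. This gives $\Theta(n^5)$ for Latin squares and $\Theta(n^6)$ for pairs of orthogonal Latin squares. The order is the same if the relaxation is first strengthened by complete descriptions of the polytopes below it in the hierarchy of Magos, Mourtos and Appa. More generally, for some $\delta=\delta(k)>0$, it is unchanged by adding any number of valid inequalities with integer coefficients bounded by $2^{\delta n^k}$, together with up to $2^{\delta n^k}$ arbitrary valid inequalities.

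## 1 Introduction

The $(k,s)$ assignment problem of order $n$ contains the axial problems ($s=1$), Latin squares and mutually orthogonal Latin squares ($s=2$), and Latin hypercubes ($s=k-1$). Magos, Mourtos and Appa [13] study its integer polytope $P_I^{(k,s)}$ and its linear relaxation $P^{(k,s)}$. They also arrange these polytopes in a hierarchy. Summing over one index maps $P_I^{(k,s)}$ into $P_I^{(k-1,s)}$, while fixing one index maps it into $P_I^{(k-1,s-1)}$.

This suggests a question. Suppose that both lower polytopes are completely known, and that all their inequalities are added to $P^{(k,s)}$. How many rounds of cutting planes does it take to climb the last step of the hierarchy?

We show that, for fixed $k\ge3$, $1\le s\le k-1$ and large $n$, it takes $\Theta(n^{k+s})$ rounds, which is also the Chvátal rank of $P^{(k,s)}$ itself. Both statements follow from Theorem 7.1, which allows any number of additional valid inequalities with integer coefficients up to $2^{\delta n^k}$, and up to $2^{\delta n^k}$ unrestricted ones. Table 1 lists some cases. For $s\ge2$, the lower bound relies on a decomposition theorem of Keevash [9].

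Table 1: Chvátal rank for fixed $k\ge3$ and large $n$.

| Structure | $(k,s)$ | Variables | Rank |
|---|---|---|---|
| Axial assignments | $(k,1)$ | $n^k$ | $\Theta(n^{k+1})$ |
| Latin squares | $(3,2)$ | $n^3$ | $\Theta(n^5)$ |
| $k-2$ mutually orthogonal Latin squares | $(k,2)$ | $n^k$ | $\Theta(n^{k+2})$ |
| Latin hypercubes | $(k,k-1)$ | $n^k$ | $\Theta(n^{2k-1})$ |

Earlier work on these polytopes concerns their dimension [1, 11, 13] and explicit families of facets [2, 7, 12]. For $(k,s)=(3,1)$, facets of Chvátal rank one and two appear in [2, 7]. Chvátal, Cook and Hartmann [4] give lower bounds, at most linear in the number of variables, for several classical relaxations.

For general polytopes in $[0,1]^N$, Eisenbrand and Schulz [6] prove an upper bound of $O(N^2\log N)$, which Del Pia [5] has improved to $O(N^2)$. Rothvoß and Sanità [16] construct special polytopes of rank $\Omega(N^2)$, and we use their method of following a point along a segment. For $P^{(k,s)}$, the general upper bound is $O(n^{2k})$. We know of no published superlinear lower bound for any $(k,s)$.

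Section 2 collects the results that we quote, and Section 3 proves the upper bound. Sections 4 and 5 show how Boolean circuits can be represented inside $P_I^{(k,s)}$. Section 6 uses this to construct fractional points that are hard to cut off. The rank is derived in Section 7.

### 1.1 Definitions and notation

Let $M_1,\dots,M_k$ be disjoint $n$-sets and let $M_K=M_1\times\cdots\times M_k$. The members of $M_K$ are called *tuples*. A *row* consists of $s$ elements taken from $s$ distinct sets $M_t$; it indexes a row of the constraint matrix. A tuple *covers* the rows that it contains. An *assignment* is a set of tuples covering every row exactly once, and a *partial assignment* covers every row at most once.

Sets are identified with their incidence vectors, and $z(J)=\sum_{j\in J}z_j$. Constants in asymptotic notation may depend on $k$.

For a prime $r\ge k$, let
$$RS(r)=\{(f(1),\dots,f(k)):f\in\mathbb F_r[X],\ \deg f<s\}.$$
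By interpolation, this is an assignment of order $r$.

### 1.2 Mathematical formulation

For $0\le s\le k$, the polytope $P=P^{(k,s)}$ is given by
$$\sum\{x_c:c\text{ covers }f\}=1\ \text{ for every row }f,\qquad x\ge0. \tag{1.1}$$
Every $x\in P$ has coordinate sum $n^s$. The convex hull of the assignments is $P_I=P_I^{(k,s)}$. A *relaxation* is a rational polytope $R$ with $P_I\subseteq R\subseteq P$.

**Definition 1.1.** For $1\le s\le k-1$, the *hierarchy relaxation* $\hat P^{(k,s)}$ consists of the points $x\in P^{(k,s)}$ with two properties. Summing $x$ over any one index gives a point of $P_I^{(k-1,s)}$. Fixing any one index at any value gives a point of $P_I^{(k-1,s-1)}$.

It is a relaxation by the observations in [13, Section 4].

## 2 Chvátal closures and partial assignments

### 2.1 General concepts

The *Chvátal closure* $R'$ of a rational polytope $R$ is the set of points satisfying $ax\le\lfloor\max_{y\in R}ay\rfloor$ for every integer vector $a$. Put $R^{[0]}=R$ and $R^{[j+1]}=(R^{[j]})'$. The *Chvátal rank* $\operatorname{rk}R$ is the least $j$ for which $R^{[j]}$ is the convex hull of the integer points of $R$. The closure is a rational polytope, and every face $F$ of $R$ satisfies
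$$F'=F\cap R' \tag{2.1}$$
(see [17, Section 23.1]).

**Lemma 2.1.** *Let $V\subseteq\{0,1\}^N$ be non-empty, and suppose that each of its members has at most $m$ ones, where $m\ge1$. Then $\operatorname{conv}V$ is described by inequalities $ax\le a_0$ with $a$ integer and $\|a\|_\infty\le(2m)^{N/2}$.*

*Proof.* Let $E$ be the space of vectors $a$ that are constant on $V$. Choose a set $J$ of coordinates onto which $E$ projects bijectively. Take a basis of $E$ whose members vanish on all but one coordinate of $J$, and take facet normals vanishing on $J$. Each of these vectors spans the solution space of $N-1$ independent equations of the form $a(v-v')=0$, with $v,v'\in V$, or $a_i=0$. Cramer's rule and Hadamard's inequality give the bound. □

### 2.2 Completing partial assignments

We use the following special case of [9, Theorem 1.7], also stated as [10, Theorem 2.4].

*For $2\le s<k$ there are $h,n_0$ and $\eta>0$ such that the following holds for $n\ge n_0$. Let $G$ be a set of rows with these properties.*

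- *(Balance) For every set $e$ of fewer than $s$ elements from distinct sets $M_t$, the number of rows of $G$ that contain $e$ and occupy positions $S$ is the same for all $s$-sets $S$ containing the positions of $e$. For $e=\emptyset$ this number is $dn^s$, where $d>1/2$.*
- *(Typicality) For every $t$ and $1\le j\le h$, any $j$ distinct $(s-1)$-tuples avoiding $M_t$ have $(1\pm j\eta)d^jn$ common extensions in $M_t$ to rows of $G$.*

*Then some partial assignment covers exactly the rows of $G$.*

**Lemma 2.2.** *For $1\le s<k$ there is $A_0=A_0(k)$ with the following property. If $w\ge1$ and $n\ge A_0w$, every partial assignment using at most $w$ elements of each $M_t$ extends to an assignment.*

*Proof.* The case $s=1$ is trivial. Otherwise, let $G$ be the set of uncovered rows. The number in the balance condition is $n^{s-|e|}$ minus the number of chosen tuples containing $e$, so it does not depend on $S$. Moreover, $d\ge1-w/n$, and every count in the typicality condition lies between $n-w$ and $n$. Both conditions hold if $A_0$ is large. □

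## 3 An upper bound on the rank

The quadratic bound in the case $m=N$ below is due to Del Pia [5]; we need the sharper dependence on $m$. The double induction comes from [6], and the use of simultaneous approximation to improve it was suggested in [16].

**Theorem 3.1.** *Let $R\subseteq[0,1]^N$ be a rational polytope containing an integer point. If $\sum_ix_i\le m$ on $R$, for an integer $1\le m\le N$, then $\operatorname{rk}R\le102\,mN$.*

*Proof.* Let $\mu(a)$ be the maximum of $ax$ over the integer points of $R$, and put $J=mN$. By Lemma 2.1, it suffices to derive $wx\le\mu(w)$ for every integer $w$ with $\|w\|_\infty\le3^J$.

For $1\le j\le J$, let $\Lambda_j=3^{j-1-J}$. Choose $\lambda_j\in[\Lambda_j,3\Lambda_j]$ and $a^j\in\mathbb Z^N$ minimising
$$\eta_j=\|\lambda_jw-a^j\|_\infty .$$
We may take $\lambda_J=1$ and $a^J=w$. Set $\lambda_0=3^{-J-1}$ and $a^0=0$, with error $\eta_0\le1/3$. All errors are at most $1/2$.

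**Lemma 3.2.** $\sum_{j=0}^J\eta_j\le2N$.

*Proof.* Fix $0<\eta<1$. Let $U(\Lambda)$ be the image in $\mathbb R^N/\mathbb Z^N$ of
$$\{\lambda w+e:0\le\lambda\le\Lambda,\ \|e\|_\infty\le\eta/2\}.$$
Its measure is non-decreasing in $\Lambda$ and lies between $\eta^N$ and $1$. If $j\ge1$ and $\eta_j>\eta$, then $U(\Lambda_j)$ and $U(\Lambda_j)+2\Lambda_jw$ are disjoint subsets of $U(3\Lambda_j)$. The measure thus at least doubles at this step, which can happen for at most $N\log_2(1/\eta)$ values of $j$. Integration over $\eta$ gives $\sum_{j\ge1}\eta_j\le N/\ln2$. □

*(Proof of Theorem 3.1, continued.)* Put $g_j=\lfloor2m(\eta_j+9\eta_{j-1})\rfloor\le10m$, and
$$t(i,j)=i(1+20m)+\sum_{l=1}^j(1+2g_l).$$
We claim that $a^jx\le\mu(a^j)$ for every $x\in R^{[t(i,j)]}$ having at least $m-i$ coordinates equal to one. This is clear for $j=0$. It also holds for $i=0$, since $x$ is then integral.

Let $i,j\ge1$ and $t=\max\{t(i-1,j),t(i,j-1)\}$. Fix a set $D$ of $m-i$ coordinates, and let $F$ be the face of $R^{[t]}$ on which they equal one. Write $a^j=\rho a^{j-1}+e$, where $\rho=\lambda_j/\lambda_{j-1}\le9$ and $\|e\|_\infty\le\eta_j+9\eta_{j-1}$. Let $v$ be an integer point of $R$ attaining $\mu(a^{j-1})$. By the claim for $(i,j-1)$, every $x\in F$ satisfies
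$$a^jx-\mu(a^j)\le a^j(x-v)\le e(x-v)\le2m\|e\|_\infty .$$
Hence $a^jx\le\mu(a^j)+g_j$ on $F'$.

Suppose that an iterated closure $Q$ of $F$ satisfies $a^jx\le\alpha$, for an integer $\alpha>\mu(a^j)$. Let $E$ be the face of $Q$ on which equality holds. By the claim for $(i-1,j)$, each coordinate outside $D$ is less than one throughout $E$. These coordinates vanish on $E'$, so $E'$ can contain only the incidence vector of $D$. That point is excluded because $\alpha>\mu(a^j)$. By (2.1), $Q'\cap E=\emptyset$, and hence $a^jx\le\alpha-1$ on $Q''$.

Thus $1+2g_j$ rounds suffice on $F$. Since $t+1+2g_j\le t(i,j)$, the claim follows from (2.1). Finally, Lemma 3.2 gives
$$t(m,J)\le m(1+20m)+mN+80mN\le102\,mN.\qquad\square$$

## 4 A family of stable set polytopes

For a graph $G=(V,E)$, let $\mathrm{STAB}(G)$ be its stable set polytope, and let
$$\mathrm{FRAC}(G)=\{\xi\in[0,1]^V:\xi_u+\xi_v\le1\text{ for }uv\in E\}.$$
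A set $Y\subseteq\{0,1\}^I$ has *complexity at most $\nu$* if it is a coordinate projection of the set accepted by a Boolean circuit of fan-in two with at most $\nu$ inputs and gates.

Encoding a circuit by stable sets introduces auxiliary variables, which cutting planes might exploit. We prevent this by randomising the encoding so that the means of those variables reveal nothing about the computation. The device is the secret sharing used for private circuits [8].

**Lemma 4.1.** *Let $Y\subseteq\{0,1\}^I$ have complexity at most $\nu$. There is a graph $G=(V,E)$ with $O(\nu)$ vertices and maximum degree at most an absolute constant $\Delta$, in which $I\subseteq V$ is a stable set. There is also an affine map $\sigma:\mathbb R^I\to\mathbb R^V$, whose linear part is half-integral, such that:*

1. *for $z\in[0,1]^I$, we have $\sigma(z)\in\mathrm{FRAC}(G)$ and $\sigma(z)|_I=z$;*
2. *for $z\in Y$, we have $\sigma(z)\in\mathrm{STAB}(G)$;*
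3. *if a random stable set $\xi$ has mean $\sigma(z)$, then $\xi|_I\in Y$ with probability one.*

*Proof.* Express the circuit by $O(\nu)$ multilinear equations over $\mathbb F_2$, each of degree at most two and in at most three variables. By introducing copies, we may assume that each variable occurs in at most three equations.

Replace each variable $v$ by a sum $v'+v''$ of two *shares*. An equation becomes $\mu_1+\dots+\mu_j=0$, where $j$ is bounded and, after adding zero terms, $j\ge2$. Each $\mu_l$ is a constant, a share, or a product of shares of two different variables. Using new variables $r_1,\dots,r_j$, replace this equation by the *local constraints*
$$r_{l+1}=r_l+\mu_l\qquad(l\bmod j).$$
They can be satisfied exactly when the original equation holds. For each $i\in I$, add a local constraint on the two shares of variable $i$ that permits all four pairs of values.

The graph has one vertex for each satisfying assignment of each local constraint. Two such vertices are adjacent if they disagree on a common variable. For $i\in I$, add a vertex $i$ and join it to the assignments $00$ and $11$ of its constraint. The degrees are bounded and $I$ is stable.

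Given $z\in Y$, fix a corresponding solution of the original equations. Choose all shares $v'$ and all variables $r_1$ independently and uniformly. These choices determine the remaining variables, and hence a stable set, in which we include $i\in I$ when $z_i=1$.

In a constraint $r_{l+1}=r_l+\mu_l$, the variable $r_l$ and the shares in $\mu_l$ are independent and uniform. Its vertices are therefore equally likely, whatever $z$ is. In the constraint for $i\in I$, the vertices $00,11$ each have probability $(1-z_i)/2$, and $01,10$ each have probability $z_i/2$. Vertex $i$ has probability $z_i$.

Define $\sigma$ by these formulas. Then (2) holds. So does (1), because all values outside $I$ are at most $1/2$ and $z_i+(1-z_i)/2\le1$.

For (3), the vertices of each local constraint form a clique on which $\sigma(z)$ sums to one. The same is true of each triangle $\{i,00,11\}$. Thus $\xi$ meets each of these cliques exactly once. It specifies a solution of all local constraints, and $\xi_i$ is the sum of the shares of variable $i$. □

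## 5 An embedding in the $(k,s)$ assignment polytope

From now on, $k\ge3$ and $1\le s\le k-1$. For a prime $L\ge k$, an *address* is a vector $p=(p_{s+1},\dots,p_k)$ with entries in $\{0,\dots,L-1\}$. Let $\Pi$ be the set of addresses and $T=|\Pi|=L^{k-s}$.

Stable set polytopes are known to occur as faces of axial assignment polytopes [14]. We need more than this. An assignment has room for one circuit of size about $n^s$, and we place $T$ versions of it in the polytope. The versions share the inputs in a set $I_0$, while each has its own inputs in a set $I_1$.

**Theorem 5.1.** *For every $A$ there is $A_1=A_1(k,A)$ such that the following holds for $n\ge A_1L$. Let $I_0,I_1$ be disjoint, with $|I_1|\le L^s$, and let $Z\subseteq\{0,1\}^{I_0\cup I_1}$ have complexity at most $AL^s$. Then there are affine maps*
$$\Phi_p(z)=\Phi_p(0)+\tfrac12\sum_iz_i\tau_{i,p}\qquad(p\in\Pi),$$
*where $\tau_{i,p}\in\mathbb Z^{M_K}$, and $\tau_{i,p}=\tau_i$ is independent of $p$ for $i\in I_0$, with these properties.*

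1. *$\Phi_p$ maps the unit cube into $P$ and maps $Z$ into $P_I$.*
2. *Suppose that points $z^p$ of the unit cube satisfy $\frac1T\sum_p\Phi_p(z^p)\in P_I$. Then there are $\zeta^p\in\operatorname{conv}Z$ such that*
$$\zeta^p_i=z^p_i\quad(i\in I_1,\ p\in\Pi),\qquad\sum_p\zeta^p_i=\sum_pz^p_i\quad(i\in I_0).$$

*Proof.* The proof has five steps.

**Step 1: the graph.** By adding coordinates fixed at zero, assume that $|I_1|=L^s$. Identify $I_1$ with $RS(L)$, reading entries as integers in $\{0,\dots,L-1\}$. Define the set of *blockers*
$$I_2=\{(t,u,a):s<t\le k,\ u\in\{0,\dots,L-1\}^{s-1},\ 0\le a\le2L-2\}.$$
For $p\in\Pi$, let $o(p)\in\{0,1\}^{I_2}$ have entry zero at $(t,u,a)$ exactly when $p_t\le a<p_t+L$.

The set $Y=Z\times\{o(p):p\in\Pi\}$ has complexity $O(L^s)$. Indeed, each $p_t$ can be encoded by a monotone string of $L$ bits, and each entry of $o(p)$ depends on at most two of those bits. Let $G=(V,E)$ and $\sigma$ be given by Lemma 4.1, with $I=I_0\cup I_1\cup I_2$.

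**Step 2: the boxes.** Let $q$ be a sufficiently large prime depending only on $k$. Put
$$C=RS(q),\qquad h=(1^s,\dots,k^s),\qquad C^+=C+h.$$
Then $C$ and $C^+$ are disjoint assignments of order $q$.

For an $s$-set $S$ of positions, let $c_S\in C$ correspond to the polynomial $X^s-\prod_{t\in S}(X-t)$. It agrees with $h$ on $S$. The set $W=\{c_S-c_{S'}:S\ne S'\}$ has bounded size and does not contain zero. We can therefore choose $\Delta+1$ constant tuples of $C$, called *ports*, no two of which differ by an element of $W$. The ports are pairwise disjoint.

**Lemma 5.2.** *Join a tuple of $C$ to a tuple of $C^+$ when they cover a common row. This bipartite graph remains connected after the ports are deleted.*

*Proof.* The neighbours of $c+h$ are the tuples $c+c_S$. For every $(s-1)$-set $S_0$, the set $W$ contains a non-zero multiple of the tuple given by $\prod_{t\in S_0}(X-t)$. These tuples generate the additive group $C$, so the whole graph is connected.

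Let $g-c_{S_1}+h$ and $g-c_{S_2}+h$ be two neighbours of a port $g$. Since $\binom ks\ge3$, there is a third set $S_3$. The two neighbours are joined through
$$g-c_{S_1}+c_{S_3},\qquad g-c_{S_1}-c_{S_2}+c_{S_3}+h,\qquad g-c_{S_2}+c_{S_3},$$
none of which is a port. □

A *box* is a copy of $\mathbb F_q^k$, with its own $q$ *symbols* in each position. For each $v\in V$, take a box with copies $C_v,C_v^+$ of $C,C^+$. For each edge $uv$, glue a port of $u$ to a port of $v$ by identifying their symbols. Use each port at most once. Every $v\in I_1\cup I_2$ retains an unused port $g_v$.

For $v\in I_1$, take one further box, called a *leaf*, with a copy $B_v$ of $C$. Glue one tuple of $B_v$ to $g_v$. Choose another tuple $e_v\in B_v$ that agrees with $g_v$ in positions $1,\dots,s-1$; it differs from $g_v$ in all other positions. Within the leaf, let $*$ denote the interchange of the symbols of $e_v$ and $g_v$ in position $s$. Then $B_v^*$ is an assignment on the leaf and contains $e_v^*$ and $g_v^*$.

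Every symbol lies in at most two boxes. Two boxes share symbols only through a glued tuple.

**Step 3: the labels.** For each $p$, we label the symbols in position $t$ by elements of $M_t$. Reserve in each $M_t$ the numbers $0,\dots,2L-2$ and two further disjoint ranges of size $\Lambda L$, where $\Lambda$ is a large constant. The following symbols are *numbered*.

- For $v=(t,u,a)\in I_2$, the symbols of $g_v$ in positions $1,\dots,s-1,t$ receive the labels $u,a$.
- For $v=(v_1,\dots,v_k)\in I_1$, the symbol of $e_v$ in position $t$ receives $v_t$ if $t<s$, and $v_t+p_t$ if $t>s$.

All other symbols are *free*, and their labels will not depend on $p$. Free symbols belonging to a leaf are labelled from the first range, and the others from the second. The next lemma is a version of the local lemma argument for harmonious colourings (see [3]).

**Lemma 5.3.** *The free symbols can be labelled so that, for every $p$, distinct rows of boxes have distinct images, with one type of exception. For $v\in I_1$ and $t>s$, the rows of $e_v$ and $g_{v'}$ in positions $1,\dots,s-1,t$ have the same image, where $v'$ is the blocker $(t,(v_1,\dots,v_{s-1}),v_t+p_t)$.*

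*Proof.* A row without free symbols lies in some $e_v$, or is the unique such row in the box of a blocker. Distinct members of $RS(L)$ agree in fewer than $s$ positions, and distinct blockers give distinct labelled rows. Among these rows, only the stated coincidences occur.

Label the free symbols independently and uniformly from their ranges. Two distinct rows containing free symbols can coincide only if they have the same positions, the same numbered labels, and free symbols from the same ranges. Call such a pair *eligible*. Eligibility does not depend on $p$. Indeed, if the rows have a numbered symbol in a position $t>s$, the ranges force both to lie in leaves or both to lie in boxes of blockers.

Fix a row with $j\ge1$ free symbols. It has $O(1)$ eligible partners sharing a free symbol with it. Since $I$ is stable, one box or two glued boxes contain at most one numbered symbol in each position. Each such partner therefore differs from the given row in a free symbol, and coincides with it with probability at most $1/(\Lambda L)$.

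Only $O(L^j)$ boxes carry the $s-j$ prescribed numbered labels. Hence there are $O(L^j)$ other eligible partners, each coinciding with the given row with probability $(\Lambda L)^{-j}$.

Each free symbol lies in $O(1)$ rows. For any one coincidence event, the events involving one of its free symbols thus have total probability $O(1/\Lambda)$. When this total, including the event itself, is at most $1/8$, the asymmetric local lemma [15] gives a labelling that avoids them all. □

Fix such a labelling. It is injective on every box. In each exceptional coincidence, the blocker $v'$ satisfies $o(p)_{v'}=0$.

**Step 4: the maps.** For $\xi\in\mathrm{FRAC}(G)$ with $\xi|_{I_2}=o(p)$, give the tuples of the boxes the weights
$$\begin{aligned}w(\xi)={}&\sum_{v\in V}\big((1-\xi_v)C_v+\xi_vC_v^+\big)+\sum_{v\in I_1}\big((1-\xi_v)B_v^*+\xi_vB_v\big)\\&-\sum_{g\text{ glued}}g-\sum_{v\in I_2}(1-\xi_v)g_v .\end{aligned}$$
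The tuple glued for an edge $uv$ has weight $1-\xi_u-\xi_v$, and every $g_v$ has weight zero. Thus $w(\xi)\ge0$. Every row of a box is covered with total weight one, except that the rows of $g_v$ are uncovered when $v\in I_2$ and $\xi_v=0$.

Let $w_p(\xi)$ be the image of these weights under the labelling for $p$. By Lemma 5.3, it covers each row of a certain set $F_p$ with weight one, and covers no other row. The set $F_p$ does not depend on $\xi$.

Taking $\xi=o(p)$ on $I_2$ and zero elsewhere gives a partial assignment on $O(L)$ elements. For $A_1$ large, Lemma 2.2 supplies a partial assignment $E_p$ covering exactly the rows outside $F_p$. Define
$$\Phi_p(z)=E_p+w_p\big(\sigma(z,o(p))\big).$$
Property (1) follows from parts (1) and (2) of Lemma 4.1. The coefficient of $\xi_v$ in $w_p$ is an integer vector, and it depends on $p$ only for $v\in I_1$. Since $\sigma$ has a half-integral linear part and preserves the coordinates in $I$, the maps have the required form.

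**Step 5: recovering the address.** Suppose that $x=\frac1T\sum_p\Phi_p(z^p)$ is the mean of a random assignment $X$.

Call a row of a box *steady* if its labels do not depend on $p$ and it is not contained in $g_v$ for a blocker $v$. Its image belongs to every $F_p$ and is involved in no exceptional coincidence. Consequently, $X$ covers that image by a labelled version of a tuple that contains the steady row and has positive weight for some $p$.

For $v\in V$, a row of its box lying in no port is steady. It can be covered only by one tuple of $C_v$ or one tuple of $C_v^+$. By Lemma 5.2, $X$ contains either all of $C_v^+$ or none of it. Let $\xi_v$ indicate the first case.

Each tuple of $C_v^+$ contains a row lying in no port, so its image differs from that of every other tuple of a box. If $uv\in E$, then $C_u^+$ and $C_v^+$ both cover the rows of the glued tuple. Hence $\xi$ is a stable set, and its mean is
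$$\sigma\Big(\frac1T\sum_p(z^p,o(p))\Big).$$
Lemma 4.1(3) gives $\xi|_I=(\zeta,o(\pi))$ for random $\zeta\in Z$ and $\pi\in\Pi$. For $a<L$, the blocker $(t,u,a)$ has value one exactly when $\pi_t>a$. Comparing means shows that each $\pi_t$ is uniform on $\{0,\dots,L-1\}$.

For $v\in I_1$, write $e_v(p)$ and $e_v^*(p)$ for the labelled versions of $e_v$ and $e_v^*$. Table 2 lists three steady rows and the tuples available to cover them.

Table 2: Three steady rows of a leaf.

| Row | Available tuples |
|---|---|
| $g_v$ in positions $1,\dots,s$ | a tuple of $C_v^+$, or some $e_v^*(p)$ |
| $g_v$ in positions $1,\dots,s-1,s+1$ | a tuple of $C_v^+$, or $g_v^*$ |
| $e_v$ in positions $1,\dots,s$ | $g_v^*$, or some $e_v(p)$ |

It follows that $X$ contains exactly one of the $2T$ tuples $e_v(p),e_v^*(p)$. Call it the *marker* of $v$, and let $\pi(v)$ be its address. The marker is unstarred exactly when $\zeta_v=1$. The same rows show that
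$$\Pr(e_v(p)\in X)=z^p_v/T,\qquad\Pr(e_v^*(p)\in X)=(1-z^p_v)/T. \tag{5.1}$$
In particular, $\pi(v)$ is uniform on $\Pi$.

Fix $t>s$ and $u\in\{0,\dots,L-1\}^{s-1}$. There are $L$ members $v$ of $I_1$ beginning with $u$, and their entries $v_t$ run through $0,\dots,L-1$. Their markers cover the rows $(u,v_t+\pi_t(v))$, which must be distinct. Every row $(u,a)$ whose blocker has value one is already covered by another tuple of $X$. Thus the $L$ numbers $v_t+\pi_t(v)$ are precisely $\pi_t,\dots,\pi_t+L-1$.

Summing over these $v$ gives $\sum_v\pi_t(v)=L\pi_t$, and therefore
$$\mathbb E\sum_v(\pi_t(v)-\pi_t)^2=\sum_v\mathbb E\,\pi_t(v)^2-L\,\mathbb E\,\pi_t^2=0.$$
Hence every marker has address $\pi$, and $\pi$ is uniform on $\Pi$.

Put $\zeta^p=\mathbb E(\zeta\mid\pi=p)$. Equation (5.1) gives the required equalities on $I_1$, and the mean of $\xi$ gives those on $I_0$. This proves Theorem 5.1. □

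## 6 A family of fractional points

Let $L$ be large and put
$$\ell=\lfloor(L^s-9)/10\rfloor,\qquad H=2^{\ell T/10},\qquad\gamma=\ell/1024.$$
Since $T$ is polynomial in $\ell$, we can choose distinct primes $Q_p\in(2^\ell,2^{\ell+1})$, one for each $p\in\Pi$. Write $Q_p=\sum_{i=0}^\ell\kappa_i^p2^i$ in binary.

A *table* is a family $b=(b^p)_{p\in\Pi}$ of vectors $b^p=(b_0^p,\dots,b_{\ell-1}^p)\in\{0,1\}^\ell$. Given a table, $\alpha=(\alpha_0,\dots,\alpha_\ell)$ and $\theta\in\mathbb R$, define the *residual* $r=r^p(\alpha,\theta)$ by
$$r_i=\alpha_{i+1}-2\alpha_i+b_i^p\theta\quad(0\le i<\ell),\qquad r_\ell=\sum_{i=0}^\ell\kappa_i^p\alpha_i .$$
Eliminating $\alpha_1,\dots,\alpha_\ell$ gives
$$r_\ell=Q_p\alpha_0+\sum_{i<\ell}\lfloor Q_p/2^{i+1}\rfloor(r_i-b_i^p\theta). \tag{6.1}$$
In particular, $r^p(\alpha,1)=0$ has a real solution.

Call a table *good* if, for every integer $\theta$ with $0<|\theta|\le H$ and all integer vectors $\alpha^p$,
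$$\frac1T\sum_p\|r^p(\alpha^p,\theta)\|_1\ge\ell/32 .$$

**Lemma 6.1.** *For $\ell\ge40$, at least half of the $2^{\ell T}$ tables are good.*

*Proof.* Choose $b$ uniformly and fix $\theta$. Fewer than $T/10$ of the primes divide $\theta$. Call $p$ *weak* if $Q_p\nmid\theta$ and some integer $\alpha$ has $\|r^p(\alpha,\theta)\|_1\le\ell/16$.

The number of vectors $r\in\mathbb Z^{\ell+1}$ with $\|r\|_1\le\ell/16$ is at most
$$16^{\ell/16}\sum_{r\in\mathbb Z^{\ell+1}}16^{-\|r\|_1}=2^{\ell/4}(17/15)^{\ell+1}\le2^{\ell/2}.$$
The numbers $\lfloor Q_p/2^{i+1}\rfloor$, for $i<\ell$, are positive and each is at least twice the next. Their subset sums are distinct and less than $Q_p$. If $Q_p\nmid\theta$, equation (6.1) modulo $Q_p$ therefore determines $b^p$ from $r$. So $p$ is weak with probability at most $2^{-\ell/2}$, independently for different $p$.

The probability that some $\theta$ has at least $2T/5$ weak addresses is at most $2H\cdot2^T2^{-\ell T/5}\le1/2$. Otherwise, for every $\theta$, more than half the addresses have all their integer residuals of norm greater than $\ell/16$. □

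We now specify the set $Z$. The set $I_0$ has $2\ell$ coordinates. The set $I_1$ consists of bits $\beta_0,\dots,\beta_{\ell-1}$ and $\kappa_0,\dots,\kappa_\ell$, together with groups $J_0,\dots,J_\ell$ of eight coordinates each. Thus $|I_1|=10\ell+9\le L^s$.

A binary vector $z$ belongs to $Z$ if there are multipliers $y_0,\dots,y_{\ell-1},y_*\in\{-1,0,1\}$ such that, with $y_{-1}=y_\ell=0$,
$$z(J_i)=4+y_{i-1}-2y_i+\kappa_iy_*\quad(0\le i\le\ell),\qquad z(I_0)=\ell+\sum_{i<\ell}\beta_iy_i .$$
Every choice of $\beta$, $\kappa$ and the multipliers is realised by some $z$. A sum of $O(\ell)$ bits can be computed with $O(\ell)$ gates, so $Z$ has complexity $O(\ell)$. For $n\ge A_1L$, let $\Phi_p$ be the maps of Theorem 5.1. They do not depend on a table.

If $z\in Z$ has $\beta=b^p$ and $\kappa=\kappa^p$, then for all real $\alpha,\theta$, with $r=r^p(\alpha,\theta)$,
$$\sum_{i=0}^\ell\alpha_i\big(z(J_i)-4\big)+\theta\big(z(I_0)-\ell\big)=\sum_{i<\ell}y_ir_i+y_*r_\ell. \tag{6.2}$$

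For a table $b$ and $0\le\varepsilon\le1$, let $z^p(\varepsilon)$ have $\beta=b^p$, $\kappa=\kappa^p$, value $1/2$ on every $J_i$, and value $(1+\varepsilon)/2$ on $I_0$. Define
$$x_b(\varepsilon)=\frac1T\sum_p\Phi_p(z^p(\varepsilon))=x_b(0)+\varepsilon d,\qquad d=\frac14\sum_{i\in I_0}\tau_i .$$
All these points lie in $P$, so $\|d\|_1\le2n^s$. Averaging the vectors with zero multipliers shows that $z^p(0)\in\operatorname{conv}Z$. Hence $x_b(0)\in P_I$.

**Proposition 6.2.** *For every table $b$ and $0<\varepsilon\le1$, we have $x_b(\varepsilon)\notin P_I$.*

*Proof.* Otherwise, take the points $\zeta^p$ of Theorem 5.1(2). Since $b^p$ and $\kappa^p$ are binary, $\zeta^p$ is an average of members of $Z$ with $\beta=b^p$ and $\kappa=\kappa^p$. Also $\zeta^p(J_i)=4$. Apply (6.2) with $\theta=1$ and with $\alpha$ a real solution of $r^p(\alpha,1)=0$. This gives $\zeta^p(I_0)=\ell$ for every $p$. But the average of these numbers is $(1+\varepsilon)\ell$. □

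Say that an integer vector $a$ *separates* a point $x$ if $ax>\max_{y\in P_I}ay$.

**Proposition 6.3.** *Let $\ell\ge40$ and $0<\varepsilon\le1/(8\ell T)$.*

1. *If $b$ is good and $a$ separates $x_b(\varepsilon)$, then $\varepsilon\,ad\ge\min\{\gamma,\varepsilon H\}$.*
2. *An integer vector $a$ separates $x_b(\varepsilon)$ for at most one table $b$.*

*Proof.* Put $\theta_i=a\tau_i$ for $i\in I_0$, and let $\theta$ be the $\ell$-th smallest of these $2\ell$ integers. Define
$$D=\sum_{i\in I_0}|\theta_i-\theta|,\qquad\alpha_i^p=\sum_{j\in J_i}a\tau_{j,p}.$$
These integers do not depend on $b$. Let $\omega=\max_{y\in P_I}ay-ax_b(0)\ge0$. For any points $\zeta^p\in\operatorname{conv}Z$,
$$\omega\ge\frac1T\sum_pa\big(\Phi_p(\zeta^p)-\Phi_p(z^p(0))\big). \tag{6.3}$$
We make two choices, both with $\beta=b^p$ and $\kappa=\kappa^p$.

First take zero multipliers and value $1/2$ on the groups $J_i$. On $I_0$, put ones at the $\ell$ largest values $\theta_i$. Then (6.3) gives $\omega\ge D/4$. Since $ad=\frac14\sum\theta_i$, we obtain
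$$|ad-\ell\theta/2|\le\omega. \tag{6.4}$$

Next take the multipliers to be the signs of the entries of $r^p(\alpha^p,8\theta)$. Average uniformly over all corresponding members of $Z$. The resulting point $\zeta^p$ is constant on each $J_i$ and on $I_0$. By (6.2), its term in (6.3) is at least
$$\frac1{16}\sum_i\alpha_i^p\big(\zeta^p(J_i)-4\big)+\frac\theta2\big(\zeta^p(I_0)-\ell\big)-\frac D4=\frac1{16}\|r^p(\alpha^p,8\theta)\|_1-\frac D4 .$$
Consequently,
$$\frac1T\sum_p\|r^p(\alpha^p,8\theta)\|_1\le32\,\omega. \tag{6.5}$$

Now suppose that $a$ separates $x_b(\varepsilon)$. Then $0\le\omega<\varepsilon\,ad\le ad/2$. By (6.4), $\theta>0$ and
$$\ell\theta/3<ad<\ell\theta .$$

For (1), if $8\theta\le H$, then goodness and (6.5) give $\varepsilon\,ad>\omega\ge\gamma$. If $8\theta>H$, then $ad>\ell\theta/3>H$.

For (2), inequality (6.5) gives, for every $p$ and $i<\ell$,
$$|\alpha_{i+1}^p-2\alpha_i^p+8\theta b_i^p|\le32T\omega<32T\varepsilon\ell\theta\le4\theta .$$
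At most one value $b_i^p\in\{0,1\}$ satisfies this. Thus $a$ determines $b$. □

## 7 The rank of the assignment relaxations

**Theorem 7.1.** *For every $k\ge3$ there are $\delta>0$ and $n_0$ such that the following holds for $1\le s\le k-1$ and $n\ge n_0$. Let $R$ be a relaxation of $P_I^{(k,s)}$ defined by (1.1) together with*

- *any number of valid inequalities $ax\le a_0$ with $a$ integer and $\|a\|_\infty\le2^{\delta n^k}$, and*
- *at most $2^{\delta n^k}$ further valid rational inequalities.*

*Then*
$$\delta n^{k+s}\le\operatorname{rk}R\le102\,n^{k+s}.$$

*Proof.* For large $n$, Lemma 2.2 gives $P_I\ne\emptyset$. The upper bound is Theorem 3.1 with $N=n^k$ and $m=n^s$.

For the lower bound, let $L$ be the largest prime with $A_1L\le n$, and use the construction of Section 6. By Bertrand's postulate, $L=\Theta(n)$. Hence
$$\gamma=\Theta(n^s),\qquad\ell T=\Theta(n^k),\qquad\ln H=\Theta(n^k).$$
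Put $\varepsilon_0=H^{-1/2}$. For large $n$, we have $\varepsilon_0\le1/(8\ell T)$ and $1\le\gamma\le H^{1/4}$.

If $b$ is good and $a$ separates $x_b(\varepsilon_0)$, Proposition 6.3(1) gives $ad\ge H^{1/2}$. Thus $\|a\|_\infty\ge H^{1/2}/(2n^s)$. For small $\delta$, the point $x_b(\varepsilon_0)$ therefore satisfies all inequalities of the first kind.

By Proposition 6.3(2), each inequality of the second kind excludes $x_b(\varepsilon_0)$ for at most one table. There are at least $2^{\ell T-1}$ good tables, which exceeds $2^{\delta n^k}$ for small $\delta$. Fix a good table $b$ with $x_b(\varepsilon_0)\in R$.

Let $\varepsilon_j=\varepsilon_0(1+1/\gamma)^{-j}$. We claim that
$$x_b(\varepsilon_j)\in R^{[j]}\qquad\text{for }0\le j\le\tfrac\gamma4\ln H .$$
In this range, $\varepsilon_jH\ge H^{1/4}\ge\gamma$. Assume the claim for $j-1$. Let $a$ be an integer vector, and let $\mu$ be its maximum over $R^{[j-1]}$. If $a$ does not separate $x_b(\varepsilon_j)$, then
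$$ax_b(\varepsilon_j)\le\max_{y\in P_I}ay\le\lfloor\mu\rfloor .$$
If it does, Proposition 6.3(1) gives $\varepsilon_j\,ad\ge\gamma$, and so
$$ax_b(\varepsilon_j)=ax_b(\varepsilon_{j-1})-\frac{\varepsilon_j}{\gamma}\,ad\le\mu-1\le\lfloor\mu\rfloor .$$
This proves the claim.

None of these points lies in $P_I$, by Proposition 6.2. Hence $\operatorname{rk}R\ge\frac\gamma4\ln H\ge\delta n^{k+s}$, after decreasing $\delta$ if necessary. □

**Corollary 7.2.** *For fixed $k\ge3$ and $1\le s\le k-1$, both $P^{(k,s)}$ and $\hat P^{(k,s)}$ have Chvátal rank $\Theta(n^{k+s})$ as $n\to\infty$. This remains true after adding all valid inequalities with coefficients in $\{0,1\}$, including all clique inequalities.*

*Proof.* By Lemma 2.1, the polytopes $P_I^{(k-1,s)}$ and $P_I^{(k-1,s-1)}$ have descriptions with integer coefficients at most
$$(2n^s)^{n^{k-1}/2}=2^{o(n^k)}$$
in absolute value. Applying these inequalities to the sums and restrictions in Definition 1.1 does not increase the coefficients. Theorem 7.1 applies. □

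**Corollary 7.3.** *For $k,s,n$ and $\delta$ as in Theorem 7.1, more than $2^{\delta n^k}-2n^k$ facets of $P_I^{(k,s)}$ have no defining inequality with integer coefficients bounded in absolute value by $2^{\delta n^k}$.*

*Proof.* The affine hull is described by at most $2n^k$ inequalities. If the assertion failed, Theorem 7.1 would apply to $R=P_I^{(k,s)}$, whose rank is zero. □

## 8 Concluding remarks

For fixed $k\ge3$ and $1\le s\le k-1$, the Chvátal rank of the assignment relaxation has the order of the number of variables multiplied by the number of tuples in a solution. Complete knowledge of the preceding level of the hierarchy saves at most a constant factor. That level supplies coefficients with $O(n^{k-1}\log n)$ bits, whereas the points used in Theorem 7.1 can be separated only by coefficients with $\Omega(n^k)$ bits.

The result concerns the exact description of the polytope. These points are exponentially close to $P_I^{(k,s)}$, so they do not give a large integrality gap. The lower bound also requires $n$ to be large in terms of $k$. When $k$ grows with $n$, as for complete sets of mutually orthogonal Latin squares, the upper bound $102\,n^{k+s}$ still holds whenever an assignment exists, but we have no matching lower bound.

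## References

[1] Appa G., Magos D. and Mourtos I., On multi-index assignment polytopes, Linear Algebra and its Applications **416** (2006) 224-241.

[2] Balas E. and Saltzman M.J., Facets of the three-index assignment polytope, Discrete Applied Mathematics **23** (1989) 201-229.

[3] Bosek B., Czerwiński S., Grytczuk J. and Rzążewski P., Harmonious coloring of uniform hypergraphs, Applicable Analysis and Discrete Mathematics **10** (2016) 73-87.

[4] Chvátal V., Cook W. and Hartmann M., On cutting-plane proofs in combinatorial optimization, Linear Algebra and its Applications **114/115** (1989) 455-499.

[5] Del Pia A., A quadratic upper bound on the Chvátal rank of polytopes in the 0/1-cube, arXiv:2609.32210 (2026).

[6] Eisenbrand F. and Schulz A.S., Bounds on the Chvátal rank of polytopes in the 0/1-cube, Combinatorica **23** (2003) 245-261.

[7] Gwan G. and Qi L., On facets of the three-index assignment polytope, Australasian Journal of Combinatorics **6** (1992) 67-87.

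[8] Ishai Y., Sahai A. and Wagner D., Private circuits: securing hardware against probing attacks, in *CRYPTO 2003*, Lecture Notes in Computer Science **2729** (2003) 463-481.

[9] Keevash P., The existence of designs II, arXiv:1802.05900 (2018).

[10] Keevash P., Coloured and directed designs, in *Building Bridges II* (Springer, 2019); arXiv:1807.05770.

[11] Lee J., The dimension of multi-index assignment polytopes and Latin-square transversal polytopes, via association schemes, arXiv:2611.12780 (2026).

[12] Magos D. and Mourtos I., Clique facets of the axial and planar assignment polytopes, Discrete Optimization **6** (2009) 394-413.

[13] Magos D., Mourtos I. and Appa G., Polyhedral results for assignment problems, CDAM Research Report LSE-CDAM-2002-01 (2002).

[14] Maksimenko A., A special role of Boolean quadratic polytopes among other combinatorial polytopes, arXiv:1408.0948 (2014).

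[15] Molloy M. and Reed B., *Graph Colouring and the Probabilistic Method* (Springer, 2002).

[16] Rothvoß T. and Sanità L., 0/1 polytopes with quadratic Chvátal rank, Operations Research **65** (2017) 212-220.

[17] Schrijver A., *Theory of Linear and Integer Programming* (John Wiley & Sons, 1986).
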